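\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}

\title{\bf On asymptotics of the minimum distance index: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum distance index is a standard measure of the accuracy of an unmixing matrix estimate in independent component analysis (ICA). Ilmonen, Nordhausen, Oja and Ollila showed that, for an asymptotically normal estimate, the squared index times the sample size converges in distribution to a weighted sum of chi squared variables. Their proof derives a trace formula for the index and then studies the asymptotics of the optimal permutation and rescaling. We give a short, self-contained proof that needs neither step. One matrix identity and the triangle inequality show that, near the identity matrix, the index is a multiple of the norm of the off-diagonal part, up to a quadratic error. The theorem follows under its original assumptions, with a rate for the remainder.

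\medskip\noindent
Keywords: Independent Component Analysis; Minimum Distance Index; Limiting Distribution.
\end{abstract}

\section{Introduction}

In the independent component (IC) model, an observable random vector $x$ of dimension $p\ge2$ is generated as
\begin{equation}\label{model}
x=\Omega z,
\end{equation}
where the mixing matrix $\Omega$ is nonsingular and the unobserved vector $z$ has independent components. The task is to estimate the unmixing matrix $\Omega^{-1}$ from $n$ observations. Write $\mathcal C$ for the group of $p\times p$ matrices in which every row and every column contains a single nonzero entry. For $C\in\mathcal C$ the components of $Cz$ are also independent, so that $C\Omega^{-1}$ is as good a solution as $\Omega^{-1}$. An estimate $\hat\Gamma$ should therefore be judged by how close the gain matrix $\hat\Gamma\Omega$ comes to $I_p$ after its rows have been reordered and rescaled.

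The minimum distance index $\hat D$ of \citet{INOO10,INOO12} does exactly this. Its limiting distribution is given in Theorem 4.2 of \citet{INOO12}, and this is the theorem that we prove here. It connects the values of the index seen in simulations to the asymptotic covariance matrix of $\hat\Gamma$, and it has been used in this way to compare second order separation methods \citep{M14} and fastICA estimates \citep{M15}.

The proof in \citet{INOO12} follows the minimizer. A least squares problem is first solved for each row, which gives the optimal rescaling and expresses $\hat D$ through a maximum of traces over all permutations (their Lemma 4.1). The optimal permutation and rescaling, both random, are then shown to be consistent. Finally the rescaling is expanded to first order, and its fluctuation is found to cancel that of the diagonal of $\hat\Gamma$. Later, \citet{L20} extended the index to complex valued signals, possibly fewer than the observed variables, and considered the asymptotics of the extension. We have not examined the proofs of that paper, and our comparisons refer to \citet{INOO12}.

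Our proof does not solve the minimization problem. If $A=I_p+E$ with $E$ small, then asking that $CA$ be close to $I_p$ is nearly the same as asking that $C$ be close to $I_p-E$. The second question is answered by inspection: the best $C$ is the diagonal part of $I_p-E$. Thus no trace formula and no random minimizer is needed, and the argument involves no differentiation, matrix inversion or expansion of a quotient. The use of $I_p-E$ as an approximate inverse of $I_p+E$ is of course standard; see \citet{KN16} for an instance in source separation. The idea of replacing a distance problem by a simpler local one is also classical and goes back at least to \citet{C54}. We use no result from these papers.

Section \ref{index} defines the index, states a deterministic bound and the limit theorem, and notes some further consequences of the argument. Section \ref{summary} is a summary. The two proofs are given in full in the Appendix.

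\section{Minimum distance index}\label{index}

\subsection{Formal definition}

For a square matrix $B$, let $\diag(B)$ be its diagonal part and $\off(B)=B-\diag(B)$. The vector $\vect(B)$ stacks the columns of $B$, and $e_1,\dots,e_p$ is the standard basis of $\mathbb R^p$. We write $\|\cdot\|$ for the Frobenius norm, which satisfies
\begin{equation}\label{norm}
\|B_1B_2\|\le\|B_1\|\,\|B_2\|,\qquad \|\off(B)\|\le\|B\|,\qquad |B_{ij}|\le\|B\|.
\end{equation}

\begin{definition}
For a $p\times p$ matrix $A$, put
\[
D(A)=\frac1{\sqrt{p-1}}\inf_{C\in\mathcal C}\|CA-I_p\|.
\]
In model (\ref{model}), the minimum distance index of an estimate $\hat\Gamma$ is $\hat D=D(\hat\Gamma\Omega)$.
\end{definition}

As an infimum of continuous functions, $D$ is Borel measurable, so $\hat D$ is a random variable.

\subsection{Local behavior}

The following bound is all that we need to know about $D$.

\begin{lemma}\label{local}
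If $\|A-I_p\|\le1/2$, then
\[
\Bigl|\sqrt{p-1}\,D(A)-\|\off(A)\|\Bigr|\le2\,\|A-I_p\|^2 .
\]
\end{lemma}

\begin{remark}
The quadratic order of the error cannot be improved. For $t>0$, take $A=I_p+t\,e_1(e_1+e_2)^T$, so that $\|\off(A)\|=t$ and $\|A-I_p\|^2=2t^2$. The choice $C=\diag(A)^{-1}$ gives $\sqrt{p-1}\,D(A)\le t/(1+t)$, and the error is at least $t^2/(1+t)$.
\end{remark}

\subsection{Asymptotic behavior}

Let $\hat\Gamma$ be an estimate, based on $n$ observations, of an unmixing matrix functional $\Gamma(F_x)$, where $F_x$ is the distribution function of $x$. As in \citet{INOO12}, we take $\Gamma(F_x)=\Omega=I_p$, so that $\hat D=D(\hat\Gamma)$. The next result is their Theorem 4.2, with the remainder $o_P(1)$ sharpened to $O_P(n^{-1/2})$.

\begin{theorem}\label{main}
Suppose that $\Gamma(F_x)=\Omega=I_p$ and $\sqrt n\,\vect(\hat\Gamma-I_p)\to_d N_{p^2}(0,\Sigma)$, where $\Sigma$ may be singular. Then
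\begin{equation}\label{expansion}
n\hat D^2=\frac n{p-1}\|\off(\hat\Gamma)\|^2+O_P(n^{-1/2}).
\end{equation}
The asymptotic covariance matrix of $\sqrt n\,\vect(\off(\hat\Gamma))$ is
\[
\Sigma_0=(I_{p^2}-D_{p,p})\,\Sigma\,(I_{p^2}-D_{p,p}),
\quad\text{where}\quad
D_{p,p}=\sum_{i=1}^p(e_ie_i^T)\otimes(e_ie_i^T).
\]
If $\delta_1,\dots,\delta_k$ are its nonzero eigenvalues, repeated according to multiplicity, and $\xi_1,\dots,\xi_k$ are independent standard normal variables, then
\begin{equation}\label{limit}
n\hat D^2\to_d\frac1{p-1}\sum_{i=1}^k\delta_i\xi_i^2 .
\end{equation}
\end{theorem}

The $\xi_i^2$ are thus independent $\chi^2$ variables, each with one degree of freedom, and the sum is read as zero if $k=0$. In particular, the limiting distribution of $n(p-1)\hat D^2$ has mean $\tr(\Sigma_0)$. The following remarks are by-products of the proof.

\begin{remark}
The order and scale of the rows of $\hat\Gamma$ need not be fixed in advance. Since $\mathcal C$ is a group, $D(CA)=D(A)$ for all $C\in\mathcal C$. Hence, for any $\Omega$ and any possibly random $\hat C\in\mathcal C$, the theorem holds with $\hat C\hat\Gamma\Omega$ in place of $\hat\Gamma$ in both the normality assumption and the conclusions.
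\end{remark}

\begin{remark}
Other rates and limits are covered as well. If $r_n\to\infty$ and $r_n(\hat\Gamma-I_p)\to_d Z$, then $r_n\|\hat\Gamma-I_p\|^2\to_P0$, and Lemma \ref{local} gives $r_n\sqrt{p-1}\,D(\hat\Gamma)\to_d\|\off(Z)\|$. Moreover, the proof of the lemma applies without change to complex matrices and to any norm satisfying (\ref{norm}), such as the $L_1$ norm $\sum_{i,j}|B_{ij}|$, for which the least squares formula is not available.
\end{remark}

\begin{remark}
\citet[Remark 4.2]{INOO12} state without proof that the index based on $\inf_{C\in\mathcal C}\|AC-I_p\|$ has similar asymptotics. Lemma \ref{local} and Theorem \ref{main} hold for this index exactly as stated. The only change is that identity (\ref{identity}) below becomes $AC-I_p=M+EM-E^2$.
\end{remark}

\section{Summary}\label{summary}

The limit theorem for the minimum distance index follows from a deterministic bound, which we obtained by comparing $CA-I_p$ with $C-(I_p-E)$ for all $C\in\mathcal C$ at once. The diagonal of $E$ drops out because a diagonal $C$ absorbs it. This observation replaces the trace formula, the consistency of the minimizers and the expansion of the optimal rescaling. The trace formula is still the way to compute the index, but it is not needed for the asymptotic theory.

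\section*{Appendix}

\subsection*{The Proof of Lemma \ref{local}}

Write $A=I_p+E$, $\varepsilon=\|E\|$ and $m=\|\off(A)\|=\|\off(E)\|$, so that $m\le\varepsilon\le1/2$. For $C\in\mathcal C$, put $M=M(C)=C-I_p+E$. We claim that
\begin{equation}\label{easy}
\min_{C\in\mathcal C}\|M\|=m .
\end{equation}
If $C$ is diagonal, then $\off(M)=\off(E)$, so $\|M\|\ge m$, with equality for $C=I_p-\diag(E)\in\mathcal C$. If $C$ is not diagonal, then $C_{ii}=0$ for some $i$, so $\|M\|\ge|1-E_{ii}|\ge1/2\ge m$. This proves (\ref{easy}).

Multiplying $C=M+(I_p-E)$ on the right by $A=I_p+E$ gives
\begin{equation}\label{identity}
CA-I_p=M+ME-E^2 .
\end{equation}
By the triangle inequality and (\ref{norm}), every $C\in\mathcal C$ therefore satisfies
\[
(1-\varepsilon)\|M\|-\varepsilon^2\le\|CA-I_p\|\le(1+\varepsilon)\|M\|+\varepsilon^2 .
\]
Taking infima over $C$ and using (\ref{easy}), we get $|\sqrt{p-1}\,D(A)-m|\le\varepsilon m+\varepsilon^2\le2\varepsilon^2$. \qed

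\subsection*{The Proof of Theorem \ref{main}}

By assumption, $\|\hat\Gamma-I_p\|=O_P(n^{-1/2})$. Hence Lemma \ref{local} applies to $\hat\Gamma$ with probability tending to one, and
\[
\sqrt{n(p-1)}\,\hat D=\sqrt n\,\|\off(\hat\Gamma)\|+O_P(n^{-1/2}).
\]
The first term on the right is $O_P(1)$, so squaring gives (\ref{expansion}).

The matrix $I_{p^2}-D_{p,p}$ is symmetric and maps $\vect(B)$ to $\vect(\off(B))$ for every $B$. Consequently $\sqrt n\,\vect(\off(\hat\Gamma))\to_d N_{p^2}(0,\Sigma_0)$. This limit is the distribution of $Y=\sum_{i=1}^k\sqrt{\delta_i}\,\xi_iu_i$, where $u_1,\dots,u_k$ are orthonormal eigenvectors of $\Sigma_0$ for $\delta_1,\dots,\delta_k$. By the continuous mapping theorem,
\[
n\|\off(\hat\Gamma)\|^2\to_d Y^TY=\sum_{i=1}^k\delta_i\xi_i^2 ,
\]
and (\ref{limit}) follows from (\ref{expansion}) and Slutsky's theorem. \qed

\begin{thebibliography}{9}

\bibitem[Chernoff(1954)]{C54}
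Chernoff, H. (1954). On the distribution of the likelihood ratio. {\it Annals of Mathematical Statistics}, 25, 573--578.

\bibitem[Ilmonen et al.(2010)]{INOO10}
Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2010). A new performance index for ICA: properties, computation and asymptotic analysis. In {\it Latent Variable Analysis and Signal Separation}. Springer, Berlin, Heidelberg.

\bibitem[Ilmonen et al.(2012)]{INOO12}
Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2012). On asymptotics of ICA estimators and their performance indices. arXiv:1212.3953.

\bibitem[Koldovsk\'y and Nesta(2016)]{KN16}
Koldovsk\'y, Z. and Nesta, F. (2016). Performance analysis of source image estimators in blind source separation. arXiv:1603.04179.

\bibitem[Lietz\'en et al.(2020)]{L20}
Lietz\'en, N., Virta, J., Nordhausen, K. and Ilmonen, P. (2020). Minimum distance index for BSS, generalization, interpretation and asymptotics. {\it Austrian Journal of Statistics}, 49(4), 57--68.

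\bibitem[Miettinen et al.(2014)]{M14}
Miettinen, J., Illner, K., Nordhausen, K., Oja, H., Taskinen, S. and Theis, F. J. (2014). Separation of uncorrelated stationary time series using autocovariance matrices. arXiv:1405.3388.

\bibitem[Miettinen et al.(2015)]{M15}
Miettinen, J., Nordhausen, K., Oja, H., Taskinen, S. and Virta, J. (2015). The squared symmetric FastICA estimator. arXiv:1512.05534.

\end{thebibliography}

\end{document}
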